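# The Time to Predictability and Fairness in Load Aggregation under Lag Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A load aggregator regulates an ensemble of distributed energy resources (DERs) by broadcasting a signal. Under proportional-integral (PI) control, the long-run shares of the DERs can depend on the initial state. The lag approximant, which moves the pole from $1$ to $1-\varepsilon$, restores unique ergodicity. We ask how long the resulting loop takes to forget its initial state as $\varepsilon\to0$. Consider on/off DERs whose response probabilities are Lipschitz, bounded away from 0 and 1, and restoring at large signals. We show that forgetting takes at most $\exp(C/\sqrt\varepsilon)$ steps, and that the power of $\varepsilon$ is optimal. When the power imbalances are integers up to $O(\varepsilon)$, a vector field on a circle governs the loop. If the field has several sinks and satisfies a non-degeneracy condition, the time is $\exp((\Gamma+o(1))/\sqrt\varepsilon)$ for an explicit $\Gamma>0$, and we identify the invariant measure of the PI loop that is selected. If the field has no zeros, the time is of order $\varepsilon^{-2}$. In an example with two DERs, the long-run shares are nearly equal, yet the shares remain near 95% and 5% for about $\exp(3/\sqrt\varepsilon)$ steps.

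## I. Introduction

System operators increasingly buy balancing services from load aggregators. An aggregator broadcasts a price or an incentive, each DER commits or declines at random, and the signal is updated from the measured aggregate power. Mareček, Roubalík, Ghosh, Shorten and Wirth [1], following [2], call such a loop *predictable* if the long-run average output of each DER is independent of the initial state, and *fair* if these averages coincide. A PI controller can violate predictability, because its state may be confined to a coset of a lattice. In [1], it is therefore replaced by its lag approximant, whose pole is at $0.99$.

Contracts, however, have a finite duration. For a pole at $1-\varepsilon$, this raises three questions:

- (a) How long does the initial state continue to affect the DERs?
- (b) Which of the many invariant measures of the PI loop does the lag approximant approximate?
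- (c) What shares do the DERs receive in the meantime?

The controller on its own forgets in about $1/\varepsilon$ steps. The closed loop can be far slower. We study on/off DERs with Lipschitz response probabilities bounded away from 0 and 1, and with a restoring response to large signals. First, we show that the loop always forgets within $\exp(C/\sqrt\varepsilon)$ steps (Theorem 1).

Next, we suppose that the power imbalances are integers up to $O(\varepsilon)$. This covers DERs of unit capacity with small alternating-current losses and a nearly integer reference. The fractional part of the controller state, which PI control conserves, then drifts slowly along a vector field on the circle.

Our main result, Theorem 2, answers (a)–(c) when this field has several sinks, changes sign at each of its finitely many zeros, and a certain finite minimisation has a unique solution. Each sink holds the shares at its own values for a time exponential in $1/\sqrt\varepsilon$, and we compute the exponents. If the field has no zeros, forgetting takes order $\varepsilon^{-2}$ steps (Theorem 3). Two DERs with the logistic responses of [1] already exhibit the stretched-exponential delay.

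## II. Related Work

Unique ergodicity of ensemble control was established for stable linear controllers in [2], using iterated function systems [3]. Non-linear filters and deadbands are considered in [1], [4], [5], and the design of invariant measures for state-independent probabilities in [6]. These works do not determine how the convergence depends on the pole, and we know of no earlier answer to (a)–(c). Mode locking caused by integrator leak is known for deterministic sigma-delta modulators [7].

Our loop is a slow-fast system. In the classical theory, the slow increments are $O(\varepsilon)$, and transitions between sinks take time $\exp(c/\varepsilon)$ [8], [9], [10]. That theory does not apply here, because the slow variable integrates a fast variable that is not bounded uniformly in $\varepsilon$. A transition is instead caused by a single excursion of large area.

The square-root exponent for the area under a random-walk excursion, and the constant in it, are known [11], [12], [13]; see [14] for a sample-path theory. We adapt that estimate to a state-dependent walk. That one large jump drives the exit from a potential well under Weibull-tailed noise was shown for Lévy-driven diffusions by Imkeller, Pavlyukevich and Wetzel [15]. In our setting the noise is bounded, and the feedback itself creates the jumps. We also use the graph method of Freidlin and Wentzell [8], a truncated metric as in [16], and perturbed test functions [17].

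## III. Notation, Preliminaries and the Model

A *commitment* is a vector $u\in\{0,1\}^N$. Given the signal $\pi$, DER $i$ commits with probability $g_i(\pi)$, independently of the others. We write $q(u\mid\pi)$ for the resulting law.

The state is $z=(x,s)$, where $x\in\mathbb R$ and the memory $s$ lists the last $M\ge1$ commitments. At time $k$, the commitment $u(k)$ is drawn from $q(\cdot\mid\pi(k))$ and enters $s(k+1)$, where

$$
\begin{aligned}
\pi(k)&=Kx(k)+h(s(k))+\varepsilon h_1(s(k)),\\
x(k+1)&=(1-\varepsilon)x(k)+w(u(k))+\varepsilon\ell(s(k+1)).
\end{aligned}\tag{1}
$$

The gain $K>0$ and the real functions $w,\ell,h,h_1$ do not depend on $\varepsilon$. The transition kernel is $P_\varepsilon$, and $P_0$ is the PI loop.

This includes the loop of [1, Section VI]. With aggregate power $p_k=p(u(k))$, that loop is

$$
\begin{aligned}
e(k)&=r-\tfrac12(p_k+p_{k-1})-\mathrm{losses}(u(k)),\\
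x_c(k+1)&=(1-\varepsilon)x_c(k)+e(k),\\
\pi(k+1)&=K_pe(k)+K_ix_c(k+1).
\end{aligned}
$$

Write the power imbalance as $r-p(u)-\mathrm{losses}(u)=w(u)+\varepsilon\ell_0(u)$. Then $x(k)=x_c(k)-p_{k-1}/2$ satisfies (1), with $M=2$, $K=K_i$ and $\ell(s(k+1))=\ell_0(u(k))-p_{k-1}/2$.

We use the following assumptions.

- **(A1)** Each $g_i$ is Lipschitz and takes values in a compact subinterval of $(0,1)$.
- **(A2)** The limits $q^\pm=\lim_{\pi\to\pm\infty}q(\cdot\mid\pi)$ exist, and $\sum_uq^+(u)w(u)<0<\sum_uq^-(u)w(u)$.
- **(A3)** The function $w$ is integer-valued, and its values include $-1$, $0$ and $1$.

For Theorem 1, we need only (A1) and a consequence of (A2):

- **(A2′)** The function $w$ takes both signs, and $\sup_\pi \pi\sum_uq(u\mid\pi)w(u)<\infty$.

Put $B=\max|w|+\max|\ell|$ and $\beta=\varepsilon^{-1/2}$. For $\varepsilon>0$, all initial states lie in the forward-invariant set $\{|x|\le B/\varepsilon\}$, on which $x$ moves by at most $2B$ per step. Positive constants $c,C$ do not depend on $\varepsilon$, which is always sufficiently small.

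A *word* is a finite sequence of commitments, called its *letters*. By (A1), any prescribed word of length $m$ has probability at least $e^{-Cm}$.

## IV. The Closed Loop as a Perturbation of PI Control

### A. Our Objective

**Definition 1.** The *forgetting time* $\tau_\varepsilon$ is the least $n\ge1$ such that, for any two initial states, the laws of $(u(k))_{k\ge n}$ are within $1/2$ in total variation.

We seek the asymptotics of $\tau_\varepsilon$, and of the vector of *shares* $\bar u(n)=n^{-1}\sum_{k<n}u(k)$.

### B. A General Upper Bound

Let $L>0$ be a Lipschitz constant, in total variation, for the law of the next commitment as a function of $x$. Define

$$
d(z,z')=\begin{cases}\min\{1,\,2L|x-x'|/\varepsilon\},&s=s',\\1,&s\ne s'.\end{cases}
$$

We also write $d$ for the associated Wasserstein distance.

**Lemma 1.** *Assume (A1) and that $w$ is not constant.*

*(i) If $d(P_\varepsilon^n(z,\cdot),P_\varepsilon^n(z',\cdot))\le1-p<1$ for all $z,z'$, then there is a unique, attractive invariant measure, and $\tau_\varepsilon\le3n/(p\varepsilon)$.*

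*(ii) There is $C$ such that, for each fixed $\Delta>0$ and small $\varepsilon$,*

$$
d(P_\varepsilon^n(z,\cdot),P_\varepsilon^n(z',\cdot))\le1-e^{-C\beta\sqrt\Delta}
\qquad\text{if }|x-x'|\le\Delta,\ n\ge\varepsilon^{-2}.
$$

*(iii) If $n\ge\max\{\tau_\varepsilon,M\}$, any two runs can be coupled so that, with probability at least $1/2$, we have $s(k)=s'(k)$ and $|x(k)-x'(k)|\le2B\varepsilon^{-1}(1-\varepsilon)^{n-M}$ for all $k\ge2n$.*

*Proof.* Suppose $d(z,z')<1$. The maximal coupling of the next commitments fails with probability at most $\varepsilon d(z,z')/2$, and otherwise multiplies $d$ by $1-\varepsilon$. Thus $P_\varepsilon$ contracts such pairs by the factor $1-\varepsilon/2$, and never increases the Wasserstein distance. Summing the failure probabilities shows that $d$ also bounds the total variation distance between the laws of all future commitments. In (i), $P_\varepsilon^n$ is therefore a contraction with factor $1-p\varepsilon/2$, and both claims follow.

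For (ii), take two letters with different values of $w$. Consider all arrangements of $m$ copies of each, followed by a fixed word of length $M$. By (1), exchanging adjacent letters changes the final $x$ by $O(\varepsilon)$. Placing the larger values of $w$ last, rather than first, raises the final $x$ by at least $c\varepsilon m^2-C\varepsilon m$, as long as $\varepsilon m\le1$. This exceeds $2\Delta$ for $m=\lceil C_1\beta\sqrt\Delta\rceil$ with $C_1$ large.

Suppose $x\ge x'$, and give the first run the arrangement with the larger values first. Passing from one extreme arrangement to the other by exchanges, we find a word that brings the second run within $O(\varepsilon)$ of the first, with the same memory. Independent runs follow these two words with probability at least $e^{-Cm}$. Thereafter, the stepwise maximal coupling succeeds forever with probability at least $\prod_k(1-C\varepsilon(1-\varepsilon)^k)\ge c$. On that event, $d\le1/2$ from time $\varepsilon^{-2}$ on.

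For (iii), couple the commitments from time $n$ maximally. If they agree, the memories agree from time $n+M$, and $x-x'$ then contracts by $1-\varepsilon$ per step. ∎

**Theorem 1.** *Under (A1) and (A2′), for small $\varepsilon>0$ the loop has a unique, attractive invariant measure $\mu^\varepsilon$, and*

$$\tau_\varepsilon\le\exp(C/\sqrt\varepsilon).$$

*Proof.* Squaring (1) and using (A2′) gives $\mathbb E[x(k+1)^2\mid z(k)]\le(1-\varepsilon)x(k)^2+C$. At time $\lceil\varepsilon^{-2}\rceil$, each run thus has $|x|\le C\beta$ with probability at least $1/2$. A further $O(\beta)$ letters, each with $w$ of sign opposite to $x$, bring $x$ into $[-B,B]$ and keep it there. Two independent runs are therefore in $[-B,B]$ at a common deterministic time $O(\varepsilon^{-2})$ with probability at least $e^{-C\beta}$. Apply Lemma 1(ii) with $\Delta=2B$, and then Lemma 1(i). ∎

### C. The Phase

From now on, assume (A1)–(A3). The *phase* is $\theta=x\bmod1$. Its lift to $\mathbb R$ satisfies

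$$\theta(k+1)=\theta(k)+\varepsilon\big(\ell(s(k+1))-x(k)\big).\tag{2}$$

For $x(k)>B$ we have $x(k+1)\le x(k)+w(u(k))$, and symmetrically for $x(k)<-B$. Let $V=e^{a|x|}$ with $a>0$ small. By (A2), there are $\varrho<1$ and $R$ such that

$$P_\varepsilon V^p\le\varrho V^p+C\,1_{\{|x|\le R\}},\qquad p=1,\dots,10,\tag{3}$$

uniformly in small $\varepsilon\ge0$. Hence $\mathbb EV^{10}(z(k))\le C$ for $k\ge C/\varepsilon$, and for all $k$ if the initial state is fixed.

The PI loop conserves the phase. The states of phase $\theta$ form a countable class, which is irreducible and aperiodic by (A3). By (3), it carries a unique invariant probability measure $\mu_\theta$. Every $P_0$-invariant probability measure is a mixture of these.

**Definition 2.** The *phase velocity* is $v(\theta)=\int(\ell(s)-x)\,d\mu_\theta$. The vector $\bar r(\theta)$ is the mean of the latest commitment under $\mu_\theta$.

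Call a function $f$ *of order $p$* if $|f|\le CV^p$, and $|f(x,s)-f(x',s)|\le C|x-x'|V^p(x)$ whenever $|x-x'|\le2B$. For such a function,

$$|P_\varepsilon f-P_0f|\le C\varepsilon V^{p+1}.\tag{4}$$

**Lemma 2.** *Let $f$ be of order $p\in\{1,2\}$. Then $\bar f(\theta)=\mu_\theta(f)$ is Lipschitz, and $\psi-P_0\psi=f-\bar f$ has a solution $\psi$ of order $p$. Moreover, $\|P_0^k(z,\cdot)-\mu_\theta\|_{\rm TV}\le CV(z)e^{-ck}$ for $z$ of phase $\theta$.*

*Proof.* For real $\theta$, parametrise its class by $(n,s)$, where $x=\theta+n$. Consider the Banach space of functions bounded by a multiple of $e^{pa|n|}$. In its norm, both $f$ and the operator $P_0$ are locally Lipschitz in $\theta$.

An irreducible aperiodic chain satisfying (3) converges geometrically in this operator norm [18, Theorem 16.0.1]. Thus $1$ is a simple eigenvalue, and the remaining spectrum lies in a smaller disc. By the resolvent identity, the spectral projection and $\psi=\sum_kP_0^k(f-\bar f)$ are locally Lipschitz in $\theta$, and the geometric convergence is locally uniform. Compactness of $[0,1]$ completes the proof. ∎

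In particular, $v$ is Lipschitz.

**Lemma 3.** *Let $\varepsilon\to0$ and $\varepsilon n\to\infty$, with arbitrary initial laws. The random measures $\hat\mu=n^{-1}\sum_{k<n}\delta_{z(k)}$ are tight. Every limit in law is almost surely of the form $\int\mu_\theta\,\alpha(d\theta)$, where $v\alpha$ is a multiple of Lebesgue measure. If $v$ takes both signs, $\alpha$ is carried by the zeros of $v$.*

*Proof.* Discard the first $C/\varepsilon$ terms, which are a vanishing fraction. Then $\mathbb E\hat\mu(V^{10})\le C$, which gives tightness and uniform integrability.

For bounded Lipschitz $f$, the martingale law of large numbers and (4) give $\hat\mu(P_0f-f)\to0$ in probability. Every limit is thus $P_0$-invariant.

For smooth $\varphi$ on the circle, expand $\varphi(\theta(k+1))-\varphi(\theta(k))$ using (2), sum over $k$, and divide by $\varepsilon n$. This gives $\hat\mu(\varphi'(\theta)(\ell(s)-x))\to0$ in probability. Using a countable dense family of $\varphi$, we find that almost surely $\int\varphi'v\,d\alpha=0$ for all $\varphi$. Hence $v\alpha$ is a multiple of Lebesgue measure. The multiple is zero if $v$ takes both signs. ∎

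## V. The Main Result

Let

$$\Lambda_\pm(t)=\log\sum_uq^\pm(u)e^{\pm tw(u)}.$$

By (A1) and (A2), each of these convex functions has a unique positive zero $\lambda_\pm$. Put

$$
J_\pm=-\int_0^{\lambda_\pm}\Lambda_\pm(t)\,dt,\qquad
\kappa_\pm=2\sqrt{J_\pm},\qquad
I(\Delta)=\begin{cases}\kappa_+\sqrt{-\Delta},&\Delta\le0,\\ \kappa_-\sqrt\Delta,&\Delta\ge0.\end{cases}
$$

We shall see that $I(\Delta)$ is the cost of shifting the phase by $\Delta$ in one excursion of $x$.

Suppose the zero set $\mathcal Z$ of $v$ is finite and non-empty, and that $v$ changes sign at each zero. A zero is a *sink* if $v$ passes from positive to negative there, and a *source* otherwise. The *basin* of a sink is the open arc between its adjacent sources.

**Definition 3.** For distinct $i,j\in\mathcal Z$, let $\omega(i,j)=0$ if $i$ is a source and $j$ is an adjacent sink. Otherwise, let

$$\omega(i,j)=\min\{I(\Delta):\Delta\equiv j-i\bmod1\}.$$

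A *forest rooted at* $\mathcal R\subseteq\mathcal Z$ assigns one outgoing edge to each zero outside $\mathcal R$, without forming cycles. Let $W(\mathcal R)$ be the least total $\omega$-weight of such a forest, and put

$$W_1=\min_iW(\{i\}),\qquad W_2=\min_{i\ne j}W(\{i,j\}),\qquad\Gamma=W_1-W_2.$$

The *exit cost* of a sink $j$ is $\omega_j=\min_{l\ne j}\omega(j,l)$.

**Theorem 2.** *Assume (A1)–(A3), and that $v$ has a finite, non-empty zero set and changes sign at each zero. Suppose that exactly one zero $\theta_*$ has $W(\{\theta_*\})=W_1$. Then the following hold as $\varepsilon\to0$.*

*(i) We have $\sqrt\varepsilon\log\tau_\varepsilon\to\Gamma$. Moreover, $\Gamma>0$ if and only if $v$ has at least two sinks.*

*(ii) We have $\mu^\varepsilon\to\mu_{\theta_*}$ weakly. If $\liminf\sqrt\varepsilon\log n>\Gamma$, then $\bar u(n)\to\bar r(\theta_*)$ in probability, from arbitrary initial states.*

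*(iii) Fix an initial state whose phase lies in the basin of a sink $j$. If $\varepsilon n\to\infty$ and $\limsup\sqrt\varepsilon\log n<\omega_j$, then $\bar u(n)\to\bar r(j)$ in probability.*

With two sinks, $\Gamma$ is the smaller exit cost, and $\theta_*$ is the sink with the larger one. The exponents depend on the positions of the zeros of $v$, but not on the size of $v$ between them.

We prove the theorem after three lemmas.

### A. A Single Cycle

Fix a zero $b\in[0,1)$, and $\gamma>0$ smaller than a third of the distance between any two zeros. Let $s_0$ consist of $M$ copies of a letter with $w=0$, and put

$$\mathbb B=[b-\gamma/2,\ b+1+\gamma/2]\times\{s_0\}.$$

Let $\sigma$ be the first positive time in $\mathbb B$. From $\{|x|\le R\}$, a word of bounded length leads into $\mathbb B$, since the margin $\gamma/2$ absorbs the $O(\varepsilon)$ movement of the phase. By (3), returns to $\{|x|\le R\}$ have exponential moments. Repeated trials therefore give

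$$\mathbb E_ze^{c\sigma}\le CV(z).\tag{5}$$

A *cycle* is the path between successive visits to $\mathbb B$. By (2), it shifts the phase by $\varepsilon A$, where

$$A=\sum_{k<\sigma}\big(\ell(s(k+1))-x(k)\big),\qquad |A|\le C\sigma^2.$$

**Lemma 4.** *(i) For each $\delta\in(0,1)$, $\mathbb E_ze^{(1-\delta)I(A)}$ is bounded over $z\in\mathbb B$ and small $\varepsilon$.*

*(ii) For each $\Delta\in\mathbb R$ and $\eta>0$,*

$$\liminf_{\varepsilon\to0}\ \inf_{z\in\mathbb B}\ \beta^{-1}\log\mathbb P_z(|\varepsilon A-\Delta|<\eta)\ge-I(\Delta).$$

*Proof.* We treat negative $A$ and $\Delta$, and omit the subscript $+$. Positive values are treated symmetrically, and the case $\Delta=0$ follows from (5).

(i) Enlarge $R$ so that $R>B+3$ and

$$\log\mathbb E[e^{tw(u)}\mid z]\le\Lambda(t)+\delta J/\lambda\qquad(x>R,\ 0\le t\le\lambda).$$

An *excursion* is a maximal time interval on which $x>R$. Its *area* $S$ is the sum of $x$ over that interval. If $[k,k+n)$ is an excursion, then

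$$S\le n(R+2B)+\sum_{j=1}^{n-1}(n-j)\,w(u(k+j-1)).$$

We have $\sum_{j=1}^{n-1}\Lambda(\lambda j/n)=-nJ/\lambda+O(1)$. Successive conditioning thus gives

$$\mathbb E\big[e^{\lambda S/n};\ [k,k+n)\text{ is an excursion}\mid z(0),\dots,z(k)\big]\le Ce^{-(1-\delta)Jn/\lambda}.$$

The arithmetic-geometric mean inequality gives $(1-\delta)\kappa\sqrt S\le\lambda S/n+(1-\delta)Jn/\lambda$. Hence, uniformly in $k$ and $n$,

$$\mathbb E\big[e^{(1-\delta)\kappa\sqrt S};\ [k,k+n)\text{ is an excursion}\mid z(0),\dots,z(k)\big]\le C.\tag{6}$$

We now bound $\mathbb P_z(-A\ge y)$ for large $y$. By (5), there is $C_1$ with $\mathbb P_z(\sigma>C_1\sqrt y)\le Ce^{-\kappa\sqrt y}$. Suppose $\sigma\le C_1\sqrt y$, and call an excursion *long* if its length exceeds $\eta\sqrt y$. The terms $\ell$, together with the times outside long excursions, contribute at most

$$C_1\sqrt y\,(R+B+2B\eta\sqrt y)$$

to $-A$. This is at most $\delta y$ for small fixed $\eta$ and large $y$.

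Thus $-A\ge y$ forces the long excursions to have total area at least $(1-\delta)y$. There are at most $C_1/\eta$ of them, so the number of choices for their endpoints is polynomial in $y$. For each choice, (6) and $\sum\sqrt{S_i}\ge\sqrt{\sum S_i}$ bound the probability by $C\exp(-(1-\delta)^{3/2}\kappa\sqrt y)$. Since $\delta$ is arbitrary, (i) follows.

(ii) Put $n=\lfloor\beta\lambda\sqrt{|\Delta|/J}\rfloor$ and $t_k=\lambda(1-k/n)$. Under an auxiliary law $\mathbb Q$, let $u_1,\dots,u_n$ be independent, with laws $q^+(u)e^{t_kw(u)-\Lambda(t_k)}$. By the law of large numbers, with $\mathbb Q$-probability tending to one,

$$
\sum_{j\le k}w(u_j)=-\frac n\lambda\Lambda(t_k)+o(n)\quad\text{uniformly in }k\le n,
$$

and

$$
\sum_{k\le n}\big(t_kw(u_k)-\Lambda(t_k)\big)=\frac{2Jn}\lambda+o(n)=\beta I(\Delta)+o(\beta).\tag{7}
$$

Precede each such word by $m=\lfloor\delta\beta\rfloor$ letters with $w=1$. Follow it by letters with $w=-1$ until $x<b+1$, and then by $s_0$.

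Over these $O(\beta)$ steps, the terms of (1) containing $\varepsilon$ change $x$ by $O(1)$. Since $\Lambda\le0$ on $[0,\lambda]$, we have $x\ge m/2$ throughout the middle part, which ends at height $m+o(n)$. The true probability of each middle letter is thus $q^+(u)e^{o(1)}$, and the first return to $\mathbb B$ occurs in the last part.

By (7), these words have total probability at least $\exp(-\beta(I(\Delta)+O(\delta)+o(1)))$. For each of them,

$$\varepsilon A=-\varepsilon n^2J/\lambda^2+O(\delta)+o(1)=\Delta+O(\delta)+o(1).$$

Let $\delta\to0$. ∎

### B. Transitions Between Zeros

For $i\in\mathcal Z$, let $G_i$ and $G_i^\circ$ consist of the states of $\mathbb B$ whose phase is at distance less than $\gamma$ and $\gamma/4$ from $i$, respectively. Put $G=\bigcup_iG_i$, and let $\tilde P(z,\cdot)$ be the law of the state at the next visit to $G$. Let $\hat\omega$ be the shortest-path cost for the weights $\omega$, with $\hat\omega(i,i)=0$.

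We write $X\lesssim e^{\beta t}$ if

$$\limsup_{\gamma\to0}\ \limsup_{\varepsilon\to0}\ \beta^{-1}\log X\le t,$$

uniformly over the starting states in question. We define $\gtrsim$ likewise. Multiplicative constants may depend on $\gamma$, except those in $O(\gamma)$ and $O(\sqrt\gamma)$.

**Lemma 5.** *(i) From any state, the mean time to the next visit to $G$ is $O(1/\varepsilon)$.*

*(ii) Fix $\eta>0$ and then $\gamma$ small. Suppose the phase of $z\in\mathbb B\setminus G$ lies in the basin of a sink $j$, at distance at least $\eta$ from the sources. Then $\tilde P(z,G_j)\to1$, uniformly in such $z$.*

*(iii) For $z\in G_i$ and $j\ne i$,*

$$e^{-\beta\omega(i,j)}\lesssim\tilde P(z,G_j)\lesssim e^{-\beta\hat\omega(i,j)},\qquad\tilde P(z,G_i^\circ)\gtrsim1.$$

*Proof.* Call $U:\mathcal Z\to\mathbb R$ *admissible* if $U(j)-U(i)<\omega(i,j)$ for all $i\ne j$. A small positive multiple $U_0$ of the indicator of the sources is admissible.

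Extend an admissible $U$ periodically to $\mathbb R$ by linear interpolation. Then $U'v<0$ away from the zeros. We claim that, for some $\delta>0$,

$$U(t')-U(t)\le(1-\delta)I(t'-t)\qquad(t,t'\in\mathbb R).\tag{8}$$

Such a $\delta$ exists when $t$ and $t'$ range over the zeros, since $\mathcal Z$ is finite. The lines on which $t$ or $t'$ is a zero, together with the diagonal, cut the plane into rectangles and triangles. On each piece, the right side of (8) minus the left side is concave, and it is non-negative at the vertices. This proves (8).

For a cycle from $z\in\mathbb B$, put $Y=\beta(U(\theta+\varepsilon A)-U(\theta))$. Since $\beta I(\varepsilon A)=I(A)$,

$$Y\le(1-\delta)I(A),\qquad|Y|\le C\sqrt\varepsilon\,|A|.\tag{9}$$

By Lemma 4(i), $\mathbb E_ze^Y\le C$.

Now let $z\in\mathbb B\setminus G$. It is the only state of $\mathbb B$ with its phase. For $\varepsilon=0$, the cycle formula for the invariant measure therefore gives $\mathbb E_zA=v(\theta)\,\mathbb E_z\sigma$.

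For $\varepsilon>0$, $\mathbb E_zA$ differs from this value by $o(1)$, uniformly in $z$. Indeed, the lattice $\theta+\mathbb Z$ stays at least $\gamma/2$ from the endpoints of $\mathbb B$. A word of fixed length thus produces the same visits to $\mathbb B$ for all small $\varepsilon$, while its probability and its contribution to $A$ change by $O(\varepsilon)$. Long cycles are controlled by (5).

As $U$ is linear within distance $\gamma$ of $\theta$, we have $|Y-\sqrt\varepsilon\,U'(\theta)A|\le C\varepsilon^{3/2}A^2$. Hence $\mathbb E_zY\le-c\sqrt\varepsilon$. Using $e^Y\le1+Y+Y^2e^{\max(Y,0)}$, (9) and Lemma 4(i), we obtain

$$\mathbb E_ze^Y\le1-c\sqrt\varepsilon+C\varepsilon\le1.$$

So $e^{\beta U}$, observed on $\mathbb B$, is a supermartingale outside $G$.

The function $\beta U$ has oscillation $O(\beta)$, and decreases in mean by $c\sqrt\varepsilon$ per cycle outside $G$. The mean number of cycles before reaching $G$ is thus $O(1/\varepsilon)$. By (5), cycles have bounded mean length, and $\mathbb B$ is first reached in mean time $O(1/\varepsilon)$. This proves (i).

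Optional stopping now gives

$$\int e^{\beta(U(\theta')-U(\theta))}\,\tilde P(z,dz')\le C\qquad(z\in\mathbb B).\tag{10}$$

For (ii), let $U$ equal a small $\delta_0>0$ at the sources, $0$ at $j$, and $\delta_0(1-\eta/2)$ at the other sinks. It is admissible. We have $U\le\delta_0(1-\eta)$ at $z$, and $U\ge\delta_0(1-\eta/2)-O(\gamma)$ on $G\setminus G_j$. Apply (10).

For the upper bound in (iii), apply (10) to $U=(1-t)\hat\omega(i,\cdot)+tU_0$, which is admissible for $0<t<1$. Then let $t\to0$.

For the lower bounds, apply Lemma 4(ii) to a finite net of shifts. For any fixed $\Delta\equiv j-i$, one cycle leads from $G_i$ to $G_j^\circ$ with probability at least $\exp(-\beta(I(\Delta)+O(\sqrt\gamma)+o(1)))$. This includes $j=i$ and $\Delta=0$. It remains to consider a source $i$ and an adjacent sink $j$. One cycle leads into the basin of $j$, at distance between $\eta$ and $3\eta$ from $i$, with probability $\gtrsim e^{-C\beta\sqrt\eta}$. Apply (ii), and let $\eta\to0$. ∎

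The next lemma is a form of the graph estimates in [8, Chapter 6]. We omit the braces in $W$.

**Lemma 6.** *For a run starting in $G_i$, and $j\ne i$:*

*(i) the mean number of visits to $G_j$ before returning to $G_i$ is $\lesssim e^{-\beta(W(j)-W(i))}$;*

*(ii) the probability of visiting $G_j$ before returning to $G_i$ is $\lesssim e^{-\beta(W(j)-W(i,j))}$;*

*(iii) the mean number of visits to $G$ before reaching $G_j$ is $\lesssim e^{\beta(W(j)-W_2)}$.*

*Proof.* First consider an irreducible Markov chain on $\mathcal Z$. Let $F(\mathcal R)$ be the sum, over forests rooted at $\mathcal R$, of the products of the transition probabilities along the edges. By the tree formulas for Markov chains [8], [19], the quantities in (i) and (ii) equal $F(j)/F(i)$ and $F(j)/F(i,j)$. The quantity in (iii) is at most $\sum_{l\ne j}F(l,j)/F(j)$.

Suppose the transition probabilities obey the bounds of Lemma 5(iii). The least forest weights for $\omega$ and $\hat\omega$ coincide. To see this, replace each edge of a forest by a shortest path; the union of these paths contains a forest with the same roots and no greater weight. Hence $e^{-\beta W(\mathcal R)}\lesssim F(\mathcal R)\lesssim e^{-\beta W(\mathcal R)}$, and the three estimates hold for this chain.

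Now stop the chain $\tilde P$ at its first positive time in $\bigcup_{l\in\mathcal R}G_l$, where $\mathcal R$ is $\{i\}$, $\{i,j\}$ or $\{j\}$, respectively. This time has finite mean, by the lower bounds of Lemma 5. Let $m_l$ be the mean number of steps taken from $G_l$, and let $m_l\bar p_{ll'}$ be the mean number of those that lead to $G_{l'}$. If $m_l=0$, take $\bar p_{ll'}=\tilde P(z,G_{l'})$ for any fixed $z\in G_l$.

Each row of $\bar p$ is an average of transition probabilities, so it obeys the same bounds. Moreover,

$$m_l=1_{\{l=i\}}+1_{\{l\notin\mathcal R\}}\sum_{l'}m_{l'}\bar p_{l'l}.$$

These equations have a unique solution. Thus the mean visit counts and the exit probabilities equal those of the finite chain $\bar p$. ∎

### C. Proof of Theorem 2

We begin with a consequence of Lemma 3. Suppose $\varepsilon n\to\infty$, and that the expected fraction of time spent in $G_l$ tends to zero for every $l\ne j$. The interior of $G_l$ has positive $\mu_l$-measure, so every limiting $\alpha$ is concentrated at $j$. Therefore

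$$\hat\mu\to\mu_j\quad\text{and}\quad\bar u(n)\to\bar r(j)\quad\text{in probability}.\tag{11}$$

In each step below, $\gamma$ is fixed and sufficiently small.

*Part (iii).* By (5) and Lemma 5(ii), the first visit to $G$ is in $G_j$ with probability tending to one. For $l\ne j$ we have $\hat\omega(j,l)\ge\omega_j$. By Lemma 5(iii) and a union bound, the probability of visiting $G\setminus G_j$ by time $n$ tends to zero. Apply (11).

*Part (ii).* By Lemmas 5(i) and 6(iii), the mean time to reach $G_{\theta_*}$ is $\lesssim e^{\beta\Gamma}$, and hence $o(n)$. By Lemma 6(i) and the uniqueness of $\theta_*$, the mean number of subsequent visits to any other $G_l$ before time $n$ is also $o(n)$. So (11) holds with $j=\theta_*$, for arbitrary initial laws. Starting from $\mu^\varepsilon$ gives $\mu^\varepsilon=\mathbb E\hat\mu\to\mu_{\theta_*}$.

*Part (i), upper bound.* Fix $\Gamma'>\Gamma$ and $\eta>0$, and put $n=\lceil e^{\beta\Gamma'}\rceil$. Choose $R'$ so that the open set

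$$O=\{|x|<R',\ \operatorname{dist}(\theta,\theta_*)<\eta\}$$

has $\mu_{\theta_*}(O)>3/4$. By the proof of (ii), $\mathbb E\hat\mu(O)\ge3/4$ for all initial states when $\varepsilon$ is small.

For any two independent runs, there is thus a time $k<n$ at which both lie in $O$ with probability at least $1/2$. Words of a common bounded length, with $w\in\{-1,0,1\}$, then bring their values of $x$ within $3\eta$. Parts (ii) and (i) of Lemma 1 give

$$\limsup\beta^{-1}\log\tau_\varepsilon\le\Gamma'+C\sqrt{3\eta}.$$

Let $\eta\to0$ and $\Gamma'\to\Gamma$.

*Part (i), lower bound.* With one sink, $W_1=W_2=0$, and nothing remains to prove. With at least two sinks, an optimal forest with one root contains an edge leaving a sink. That edge has positive weight, and deleting it gives a forest with two roots. Hence $\Gamma>0$.

Choose $i,j$ with $W(i,j)=W_2$. Fix $0<\Gamma'<\Gamma$, and put $n=\lfloor e^{\beta\Gamma'}\rfloor$. Start a run in $G_i$, and let $T_i$ be its first time in $G_i^\circ$ from $2n$ onwards.

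By the last bound in Lemma 5(iii), the mean number of visits to $G_i$ before $T_i$ is $\lesssim e^{\beta\Gamma'}$. By Lemma 6(ii), each visit leads to $G_j$ before the next return with probability $\lesssim e^{-\beta\Gamma}$. So this run visits $G_j$ by time $T_i$ with probability $o(1)$. Symmetrically, a second run started in $G_j$ visits $G_i$ by its time $T_j$ with probability $o(1)$.

Suppose $\tau_\varepsilon\le n$. By Lemma 1(iii), the runs can be coupled so that, with probability at least $1/2$, they have equal memories and are within $\gamma/4$ from time $2n$ on. On this event, if $T_i\le T_j$, the second run is in $G_i$ at time $T_i$. Otherwise, the first run is in $G_j$ at time $T_j$. Both alternatives have probability $o(1)$, a contradiction. Hence $\tau_\varepsilon>n$ for small $\varepsilon$, and we let $\Gamma'\to\Gamma$. ∎

## VI. A Rotating Phase

Adding $\varepsilon t$ to the reference adds the constant $t$ to $v$. Within our scaling, $v$ therefore has zeros for a window of references of width $O(\varepsilon)$. Outside this window, the phase rotates. Averages then settle on the time scale of the controller, but the initial state remains detectable for much longer.

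**Theorem 3.** *Assume (A1)–(A3), and that $v$ has no zeros. Then, for small $\varepsilon$,*

$$c\,\varepsilon^{-2}\le\tau_\varepsilon\le C\varepsilon^{-2}.$$

*Moreover, $\mu^\varepsilon$ converges to the mixture of the $\mu_\theta$ with density proportional to $1/|v(\theta)|$. So does $\hat\mu$, in probability, whenever $\varepsilon n\to\infty$.*

*Proof.* The statements on measures follow from Lemma 3.

Put $\varphi(t)=\int_0^td\theta/v(\theta)$ and $D=|\varphi(1)|$. The function $f=(P_0\ell-x)/v(\theta)$ is of order one, with $\bar f=1$. Take $\psi$ from Lemma 2, and set

$$\Phi(k)=\varphi(\theta(k))+\varepsilon\psi(z(k))-\varepsilon k.$$

By (2),

$$\Phi(k+1)-\Phi(k)=\varepsilon\zeta(z(k),u(k))+O(\varepsilon^2V^2),\tag{12}$$

where, with $s^+$ the updated memory,

$$\zeta(z,u)=\frac{\ell(s^+)-x}{v(\theta)}+\psi(x+w(u),s^+)-\psi(z)-1.$$

We have $|\zeta|\le CV$. The conditional mean of $\zeta$ is zero under $P_0$, and $O(\varepsilon V)$ under $P_\varepsilon$.

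Its conditional second moment $Q(z)$ under $P_0$ is of order two. Repeating the letter of $s_0$ at $(x,s_0)$ gives $\zeta=(\ell(s_0)-x)/v(\theta)-1$, which cannot vanish for every $x\in\theta+\mathbb Z$. Hence $\bar Q>0$, and $\min\bar Q>0$ by continuity.

*Lower bound.* Fix two initial states whose values of $\varphi$ differ by $D/2$. By (12), each run satisfies

$$\mathbb E|\Phi(k)-\Phi(0)|\le C(\varepsilon\sqrt k+\varepsilon^2k).$$

Take $n=\lfloor c\varepsilon^{-2}\rfloor$ with $c$ small. Under any coupling, the phases at time $2n$ are then a fixed positive distance apart with probability at least $3/4$. By Lemma 1(iii), $\tau_\varepsilon>n$.

*Upper bound.* Take independent runs $z,z'$, and restart the clock after $C/\varepsilon$ steps. Then $\hat V=V(z)+V(z')$ has bounded tenth moments. Let $H=\Phi-\Phi'$, shifted by a multiple of $D$ so that $H(0)\in[0,D]$. Let $T$ be the exit time of $H$ from $[0,D]$.

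Let $\chi$ be smooth, compactly supported, and equal to $t\mapsto e^{\nu t}$ near $[0,D]$, where $\nu>0$. Before $T$, Taylor's formula and (12) bound the conditional mean increment of $\chi(H)$ from below by

$$\varepsilon^2\chi(H)\Big[\tfrac12\nu^2Q(z)-C_1\nu\big(V^2(z)+V^2(z')\big)\Big]-C\varepsilon^3\hat V^6,$$

where $C_1$ does not depend on $\nu$. The bracket has the form $f_1(z)+f_2(z')$, with both functions of order two. For large $\nu$, we have $\bar f_1(\theta)+\bar f_2(\theta')\ge1$ for all phases.

Take the corresponding $\psi_1,\psi_2$ from Lemma 2. By (4) and (12), before $T$ the process

$$\chi(H)\big(1+\varepsilon^2\psi_1(z)+\varepsilon^2\psi_2(z')\big)$$

has conditional mean increments at least $\varepsilon^2-C\varepsilon^3\hat V^6$. Since $\mathbb E\max_{k\le n}\hat V^2\le Cn^{1/5}$, optional stopping gives

$$\varepsilon^2\,\mathbb E\min(T,n)\le C+C\varepsilon^2n^{1/5}+C\varepsilon^3n.$$

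Hence $\mathbb P(T>n)\le1/4$ for $n=\lceil C_2\varepsilon^{-2}\rceil$ with $C_2$ large.

With probability $1-O(n\varepsilon^{5/2})=1-o(1)$, we also have $\hat V\le\varepsilon^{-1/4}$ up to time $n$. If this holds and $T\le n$, then at time $T$ the phases differ by $O(\varepsilon^{3/4})$, and $|x|,|x'|=O(|\log\varepsilon|)$.

For the next $m=\lceil\log^2\varepsilon\rceil$ steps, compare the two runs with PI runs of a common phase, started within $O(\varepsilon^{3/4})$ of them. The laws of the corresponding words differ by $O(m(\varepsilon^{3/4}+\varepsilon m^2))=o(1)$. By Lemma 2, the PI runs can be made to coincide after $m$ steps with probability $1-o(1)$. The original runs then have equal memories, and $|x-x'|=O(\varepsilon^{3/4})$.

By (A1) and the chain rule, the relative entropy between the laws of their future commitments is at most

$$C\sum_k\varepsilon^{3/2}(1-\varepsilon)^{2k}=O(\sqrt\varepsilon).$$

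By Pinsker's inequality, these commitments can be made to agree with probability $1-o(1)$. The whole coupling succeeds with probability at least $3/4-o(1)$, so $\tau_\varepsilon\le C/\varepsilon+n+m$. ∎

## VII. A Test Case with Two DERs

Consider two DERs of unit capacity, reference $r=1$, signal $\pi=x$, and the controller

$$x(k+1)=(1-\varepsilon)x(k)+1-u_1(k)-u_2(k).$$

Both DERs use the increasing logistic response of [1], with different thresholds:

$$g_1(\pi)=0.02+\frac{0.95}{1+e^{-\xi(\pi+1/4)}},\qquad
g_2(\pi)=0.02+\frac{0.95}{1+e^{-\xi(\pi-1/4)}}.$$

**Corollary 1.** *For every sufficiently large fixed $\xi$, Theorem 2 applies, with $2.9<\Gamma<3.1$. Starting from $x(0)=0$, with probability tending to one as $\varepsilon\to0$, each share is within $0.01$ of the value below.*

| Horizon | DER 1 | DER 2 |
|---|---|---|
| $\varepsilon n\to\infty$ and $n\le\exp(2.9/\sqrt\varepsilon)$ | 0.95 | 0.05 |
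| $n\ge\exp(3.1/\sqrt\varepsilon)$ | 0.50 | 0.50 |

*In particular, the power of $\varepsilon$ in Theorem 1 cannot be improved.*

*Proof.* Assumptions (A1)–(A3) are immediate. Under PI control, $x$ is a birth-and-death chain, with upward probability $p_\uparrow=(1-g_1)(1-g_2)$ and downward probability $p_\downarrow=g_1g_2$.

Take $\theta\in[-1/2,1/2]$. Every other point of $\theta+\mathbb Z$ is at least $1/4$ from the thresholds, so the responses there are saturated up to exponentially small errors. Detailed balance and summation of two geometric series give

$$-v(\theta)=\theta+m(\theta)+o(1)\quad\text{in }C^1\text{ as }\xi\to\infty,$$

where

$$m(\theta)=\frac{(0.97/0.94)^2\,p_\uparrow(\theta)-(0.98/0.96)^2\,p_\downarrow(\theta)}{1+p_\uparrow(\theta)/0.94+p_\downarrow(\theta)/0.96}.$$

On the three intervals cut out by $\pm1/4$, the function $m$ converges locally in $C^1$ to constants, approximately $0.50554$, $0.01055$ and $-0.49446$. Away from $\pm1/4$, there are thus exactly two zeros. Both are sinks, and their limits are $\theta_1\approx-0.01055$ and $\theta_2\approx0.49446$.

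Near each of $\pm1/4$, the function $v$ passes from negative to positive. At any zero there, $m$ is bounded away from the three constants, so the relevant logistic function is not saturated. Since $-m'\ge c(g_1'+g_2')$, we have $v'\ge c\xi-2>0$ at that zero. Hence there is exactly one zero near each threshold, and it is a source.

Integration by parts gives $J_\pm=8\int_0^{a_\pm}t\tanh t\,dt$, where $a_+=\frac12\log(97/3)$ and $a_-=\log7$. So $\kappa_+\approx6.112$ and $\kappa_-\approx7.001$. The exit costs of the two sinks converge to

$$\kappa_+\sqrt{\theta_1+1/4}\approx2.991,\qquad\kappa_+\sqrt{\theta_2-1/4}\approx3.022.$$

Thus the second sink is selected, and $\Gamma$ converges to the first of these values.

Detailed balance gives limiting shares of approximately $(0.952,0.048)$ at the first sink, whose basin contains $0$. At the second sink, $g_1-g_2\to0$ uniformly on the whole class. The two shares sum to one by stationarity, so each tends to $1/2$. Apply Theorem 2. ∎

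## VIII. Conclusions and Further Work

Under our assumptions, the lag approximant makes the loop predictable, but its time constant does not determine when this takes effect. The quantity that PI control conserves survives as a slow variable, and it can hold unequal shares in place for a stretched-exponential time. The velocity $v$ and the constants $\kappa_\pm$ allow an aggregator to test for this using the PI loop and the small loss terms alone.

Several cases remain open. With a single sink, we have shown only that $\tau_\varepsilon=\exp(o(1/\sqrt\varepsilon))$. When $W_1$ is attained at several zeros, our proofs still give the lower bound on $\tau_\varepsilon$ and part (iii) of Theorem 2, but not the matching upper bound. The ensembles simulated in [1] have two response types that cancel at saturation. With imbalance corrections of order $\varepsilon$ they satisfy (A2′) but not (A2), so only Theorem 1 covers them.

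Finally, our estimates are asymptotic. In the test case, $\Gamma/\sqrt\varepsilon$ is about 30 at the pole $0.99$, but a numerical guarantee at that pole would require a bound on the $o(1)$ term.

## References

[1] J. Mareček, M. Roubalík, R. Ghosh, R. Shorten and F. Wirth, "Predictability and fairness in load aggregation and operations of virtual power plants," arXiv:2110.03001, 2021.

[2] A. R. Fioravanti, J. Mareček, R. N. Shorten, M. Souza and F. R. Wirth, "On the ergodic control of ensembles," *Automatica*, vol. 108, 108483, 2019.

[3] M. F. Barnsley, S. G. Demko, J. H. Elton and J. S. Geronimo, "Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 24, 1988.

[4] V. Kungurtsev, J. Mareček, R. Ghosh and R. Shorten, "On the ergodic control of ensembles in the presence of non-linear filters," arXiv:2112.06767, 2021.

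[5] F. V. Difonzo, M. Roubalík and J. Mareček, "Predictability and fairness in load aggregation with deadband," arXiv:2305.17725, 2023.

[6] A. Shafiei, R. Shorten and J. Mareček, "Shaping of invariant measures of iterated function systems," arXiv:2610.34172, 2026.

[7] O. Feely and L. O. Chua, "The effect of integrator leak in Σ-Δ modulation," *IEEE Trans. Circuits Syst.*, vol. 38, 1991.

[8] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[9] Y. Kifer, "Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging," *Mem. Amer. Math. Soc.*, vol. 201, 2009.

[10] J. De Simoi and C. Liverani, "Statistical properties of mostly contracting fast-slow partially hyperbolic systems," *Invent. Math.*, vol. 206, 2016.

[11] A. A. Borovkov, O. J. Boxma and Z. Palmowski, "On the integral of the workload process of the single server queue," *J. Appl. Probab.*, vol. 40, 2003.

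[12] K. R. Duffy and S. P. Meyn, "Large deviation asymptotics for busy periods," *Stochastic Systems*, vol. 4, 2014.

[13] E. Perfilev and V. Wachtel, "Local asymptotics for the area under the random walk excursion," *Adv. Appl. Probab.*, vol. 50, 2018.

[14] M. Bazhba, J. Blanchet, C.-H. Rhee and B. Zwart, "Sample-path large deviations for unbounded additive functionals of the reflected random walk," *Math. Oper. Res.*, 2025.

[15] P. Imkeller, I. Pavlyukevich and T. Wetzel, "First exit times for Lévy-driven diffusions with exponentially light jumps," *Ann. Probab.*, vol. 37, pp. 530–564, 2009.

[16] M. Hairer, J. C. Mattingly and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, vol. 149, 2011.

[17] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

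[18] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[19] J. Pitman and W. Tang, "Tree formulas, mean first passage times and Kemeny's constant of a Markov chain," *Bernoulli*, vol. 24, 2018.
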